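# An O(log d)-Approximation for the Survivable Network Design Problem in Hypergraphs with Parallel Copies or Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a hypergraph with nonnegative hyperedge costs and an integer $r_{st}$ for each pair of vertices, we want to buy hyperedges of minimum total cost so that each pair $s,t$ is joined by $r_{st}$ hyperedge-disjoint paths. Let $d\ge2$ bound the degree (size) of the hyperedges of positive cost. The published guarantees that depend on $d$ alone are linear in $d$. We obtain $O(\log d)$, independent of the requirements and of the size of the hypergraph, in two cases. In the first, costs are arbitrary and any number of copies of a hyperedge may be bought; this algorithm is deterministic. In the second, every hyperedge has unit cost and may be bought only once; this algorithm is randomized. In both cases the cut relaxation has integrality gap $\Theta(\log d)$, and the guarantee matches the NP-hardness threshold up to a constant factor.

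**Keywords:** survivable network design, hypergraph, approximation algorithm, integrality gap, primal-dual method, iterative rounding

## 1 Introduction

The survivable network design problem asks for a cheapest subgraph that has $r_{st}$ edge-disjoint paths between every two vertices $s$ and $t$. It has two standard forms. In one, each edge is available once. In the other, parallel copies may be bought and each copy is paid for [1, 7]. The early algorithms for both forms have guarantees that grow with the largest requirement $r_{\max}$. Jain [11] removed this dependence with a 2-approximation by iterative rounding.

Zhao, Nagamochi and Ibaraki [17] introduced the problem in hypergraphs (SNDPHG). They gave a primal-dual $d\,\mathcal H(r_{\max})$-approximation, where $\mathcal H$ is the harmonic function, and asked whether iterative rounding can do better. Their later reduction to element connectivity [18], together with [6], gives the guarantee $d$. Nutov's algorithm for node-weighted element connectivity [13] gives $O(r_{\max}\log n)$ on $n$ vertices; see Chekuri and Rukkanchanunt [4] for these connections. With parallel copies, running the algorithm of Klein and Ravi [12] once for each power of two gives $O(\log n\log(2r_{\max}))$.

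On the other side, set cover gives a lower bound of about $\ln d$. To our knowledge, no published guarantee for arbitrary requirements is both sublinear in $d$ and independent of $n$ and $r_{\max}$. A similar gap between $d$ and $\log d$ arises in packing connected spanning subhypergraphs [3].

We close the gap, up to a constant factor, in two cases. Both allow arbitrary pairwise requirements.

* For **arbitrary costs with parallel copies**, we give a deterministic $O(\log d)$-approximation (Theorem 1).
* For **unit costs without copies**, we give a randomized algorithm with expected ratio $O(\log d)$ (Theorem 2).

Both bounds are relative to the cut relaxation. We do not settle the case of arbitrary costs without copies.

The two algorithms have the same plan. Replacing hyperedges by ordinary edges makes Jain's algorithm applicable, but may raise the LP value by a factor of order $d$. The resulting LP has a laminar optimal dual solution, which we view as a tree. We show that the loss occurs only near the branching nodes of this tree, so it can be bounded by counting disjoint violated sets. We first buy hyperedges until these counts are small, which costs $O(\log d)$ times the LP value. Iterative rounding then finishes the solution.

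The first stage uses several known ideas: spiders [12], moat growing [1, 9], the alternative between disjoint disks and a cheap spider [2], and stopping a greedy algorithm early, as in Zelikovsky's relative greedy method [16]. Applied to each requirement level and each cost scale separately, these ideas would pay for every level and every scale. We handle all levels together by labelling purchases with binary words, and all scales together by a single packing of balls.

Section 2 gives the formulation and the lemma on dual trees. Section 3 describes the algorithm for parallel copies, and Section 4 proves its guarantee. Section 5 treats unit costs. Section 6 gives the matching lower bounds.

## 2 Definitions and Formulation

Let $H=(V,E)$ be a hypergraph with $n$ vertices, $m$ hyperedges and rational costs $c_e\ge0$. Every hyperedge of positive cost has at most $d$ vertices, where $d\ge 2$. A *path* is a sequence of distinct hyperedges in which consecutive members intersect.

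A set $S$ *splits* a set $X$ if both $X\cap S$ and $X-S$ are nonempty. Let $\delta(S)$ be the set of hyperedges split by $S$. For a multiset $A$ of hyperedges, $|\delta_A(S)|$ counts the members of $A$ split by $S$, with multiplicity. We write $x(F)=\sum_{e\in F}x_e$ and
$$r(S)=\max\{r_{st}\mid s\in S,\ t\notin S\},\qquad r(\emptyset)=r(V)=0 .$$
By Menger's theorem, $A$ is feasible if and only if $|\delta_A(S)|\ge r(S)$ for all $S$ [17]. We assume that a feasible solution exists. The cut relaxation is

$$\text{(LP)}\qquad \min\ \sum_{e}c_ex_e\quad\text{s.t.}\quad x(\delta(S))\ge r(S)\ \ \forall S\subseteq V,\qquad x\ge0 .$$

When copies are not allowed, we add the constraints $x\le1$. In either case $\mathrm{opt}_{LP}$ denotes the optimal value. It can be computed in polynomial time, since separation is a minimum cut problem.

A set function $f$ is *weakly supermodular* if, for all $X$ and $Y$,
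$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X-Y)+f(Y-X)\}.$$
A *residual function* is one of the form $f(S)=r(S)-|\delta_A(S)|$, for some pairwise requirements and some multiset $A$ of hyperedges. Residual functions are symmetric and weakly supermodular (see [4]).

We use two known results.

**Fact 1 (Jain [11]).** *Let $f$ be a residual function on a set $V'$, with polynomially bounded maximum. Let $G$ be a graph on $V'$ with nonnegative edge costs. Suppose that the program*
$$\Phi=\min\{\mathrm{cost}(z)\mid z(\delta_G(S))\ge f(S)\ \ \forall S\subseteq V',\ \ z\ge0\}$$
*is feasible. Then an integral solution of cost at most $2\Phi$ can be found in polynomial time.*

This is Jain's theorem for weakly supermodular functions, applied with $\max f$ parallel copies of each edge. The separation oracle is again a minimum cut computation.

**Fact 2 (Gomory and Hu [10]; see [8] for submodular functions).** *Let $h$ be a symmetric submodular function on $V$, and let $\emptyset\ne R\subseteq V$. There are a partition $\{V_v\mid v\in R\}$ of $V$ with $v\in V_v$, and a tree on $R$, with the following property. For each tree edge $uv$, the union of the parts on one side of $uv$ minimizes $h$ among all sets that split $\{u,v\}$.*

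The dual of the program in Fact 1 maximizes $\sum_S f(S)y_S$ over $y\ge0$. Its constraints say that, for each edge of $G$, the sum of $y_S$ over the sets splitting that edge is at most its cost.

**Lemma 1.** *There is an optimal dual solution whose support $\mathcal L$ is laminar and satisfies $f(S)\ge1$ for all $S\in\mathcal L$.*

**Proof.** Fix a vertex $o$. By symmetry, it suffices to use sets $S$ with $o\notin S$ and $f(S)\ge1$. Each of them splits an edge of $G$, so the dual region is compact. Choose an optimal $y$ that minimizes $\sum_S y_S|S||V'-S|$.

Suppose that two sets in the support are neither disjoint nor nested. Move a small weight from them to the pair given by weak supermodularity, and discard any set with $f\le0$. The solution stays feasible and optimal, while the minimized sum strictly decreases. This is a contradiction. □

**Definition 1 (dual tree).** The *dual tree* has a root node for $V'$ and a node for each $S\in\mathcal L$. The node $S$ is joined to its parent under inclusion by a segment of length $y_S$. Each vertex of $V'$ is placed at the node of the smallest set containing it.

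A *point* is an interior point of a segment, and $S_p$ is the set whose segment contains the point $p$. Points $p,q$ are *incomparable* if $S_p\cap S_q=\emptyset$. For $X\subseteq V'$, let $\mathcal T(X)$ be the subtree spanned by $X$. The length of a subset $R$ of the tree is written $\|R\|$.

The following properties are immediate.

* The ends of an edge of $G$ are at distance at most its cost.
* A point $p$ lies in $\mathcal T(X)$ if and only if $S_p$ splits $X$.
* $\Phi=\int f(S_p)\,dp$.

**Lemma 2.** *Give each $S\in\mathcal L$ a positive integer value $g(S)$ and a positive reach $\lambda(S)$. Let $N(\lambda,\theta)$ be the maximum number of pairwise disjoint members of $\mathcal L$ with reach at least $\lambda$ and value at least $\theta$. Then there is a set $U$ of points such that:*

1. *any two incomparable points $p,q\notin U$ are at distance more than $\min\{\lambda(S_p),\lambda(S_q)\}$;*
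2. *$\int_U g(S_p)\,dp\le 2\sum_\lambda\sum_{\theta\ge1}\lambda N(\lambda,\theta)$, where $\lambda$ runs over the distinct reaches and $\theta$ over the integers.*

**Proof.** Call $q$ a *witness* for $p$ if the two points are incomparable, $g(S_q)\ge g(S_p)$, and their distance is at most $\min\{\lambda(S_p),\lambda(S_q)\}$. Let $U$ be the set of points that have a witness. Then the first claim holds.

Fix $\lambda$ and $\theta$. Consider the points $p$ with $g(S_p)\ge\theta$ that have a witness $q$ for which the above minimum equals $\lambda$. Let $\mathcal T'$ be the union of the paths to the root from all nodes of reach at least $\lambda$ and value at least $\theta$. It has at most $N(\lambda,\theta)$ leaves, and it contains both $p$ and $q$.

The lowest common ancestor of $p$ and $q$ is a branching node of $\mathcal T'$ within distance $\lambda$ of $p$. Hence $p$ lies in the first $\lambda$ units of a maximal unbranched path of $\mathcal T'$ that descends from a branching node. There are at most $2N(\lambda,\theta)$ such paths. So the points considered have total length at most $2\lambda N(\lambda,\theta)$. Summing over $\lambda$ and $\theta$ proves the second claim. □

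## 3 The Algorithm for Parallel Copies

In this section and the next, any number of copies of a hyperedge may be bought.

We begin with a preprocessing step. Take $r_{\max}$ copies of each zero-cost hyperedge and contract these hyperedges. This does not increase $\mathrm{opt}_{LP}$. Scale the remaining costs so that all exceed 1.

Let $x^*$ be an optimal solution of (LP), and buy $\lfloor2x^*_e\rfloor$ copies of each $e$. A set that splits $\{s,t\}$ splits at least $2r_{st}-m$ of these copies. So all requirements $r_{st}\ge m$ are met. Delete these requirements and set the copies aside. If no positive requirement remains, stop.

Otherwise, round each remaining positive requirement up to a power of two, and let $2^J<2m$ be the largest. From now on $r$ denotes the rounded requirements. The vector $x=2x^*$ is feasible for them, and it stays fixed. Put
$$L=\sum_e c_ex_e,\qquad\text{so that}\quad 0<L\le2\,\mathrm{opt}_{LP}.$$

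Let $I$ be the least integer with $16^I\ge\max_e c_e$. The *scales* are $i=1,\dots,I$. For $1\le i\le I+1$ define
$$E_i=\{e\mid c_e\le16^{i-1}\},\qquad h_i(S)=4\,x(\delta(S)\cap E_i).$$
Thus $E_1=\emptyset$ and $E_{I+1}=E$. A set $S$ is *$i$-expensive* if $h_i(S)<r(S)$.

A *demand* is a pair of distinct vertices together with a *size* $k\in\{1,2,4,\dots,2^J\}$. The next lemma represents all $i$-expensive sets by demands on few vertices.

**Lemma 3.** *For each scale $i$, a set $D_i$ of demands with the following properties can be found in polynomial time. Let $k_i(v)$ be the largest size of a demand of $D_i$ at $v$, or $0$ if there is none.*

(a) *If $S$ splits a demand of size $k$, then $x(\delta(S))\ge k/4$.*

(b) *Every $i$-expensive set $S$ splits a demand of size $r(S)$.*

(c) $\sum_v k_i(v)\le 2d\,x(E-E_i)$.

**Proof.** Let $\kappa(u,v)$ be the minimum of $h_i$ over the sets that split $\{u,v\}$, with $\kappa(v,v)=\infty$. Note that $\kappa(u,w)\ge\min\{\kappa(u,v),\kappa(v,w)\}$. Call a pair $s,t$ *open* if $\kappa(s,t)<r_{st}$. If no pair is open, take $D_i=\emptyset$. For a vertex $v$ in some open pair, let $\rho_v$ be the largest requirement of an open pair containing $v$.

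Scan these vertices in nonincreasing order of $\rho_v$. If an earlier *center* $u$ has $\kappa(u,v)\ge\rho_v$, set $\phi(v)=u$. Otherwise declare $v$ a center and set $\phi(v)=v$. Then
$$\kappa(v,\phi(v))\ge\rho_v,\qquad \rho_{\phi(v)}\ge\rho_v,\qquad \kappa(u,u')<\min\{\rho_u,\rho_{u'}\}\ \text{ for distinct centers }u,u'. \tag{1}$$
For each open pair $s,t$, put the demand $\{\phi(s),\phi(t)\}$ of size $r_{st}$ into $D_i$. Its ends are distinct, since otherwise (1) would give $\kappa(s,t)\ge r_{st}$.

(a) A set that splits this demand splits one of $\{\phi(s),s\}$, $\{s,t\}$ and $\{t,\phi(t)\}$. Apply (1) or the feasibility of $x$.

(b) Let $S$ be $i$-expensive, and let it split a pair with $r_{st}=r(S)$. This pair is open. By (1), $S$ splits neither $\{s,\phi(s)\}$ nor $\{t,\phi(t)\}$. So it splits the demand.

(c) Let $R$ be the set of centers. We have $k_i(v)\le\rho_v$ on $R$, and $k_i(v)=0$ elsewhere. Apply Fact 2 to $h_i$ and $R$.

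For $v\in R$, take an open pair $v,t$ with $r_{vt}=\rho_v$. Then $\phi(t)\ne v$. The cut of the first tree edge on the way from $v$ to $\phi(t)$ has $h_i$-value less than $\rho_v\le\rho_t$. So this cut does not split $\{t,\phi(t)\}$. Hence $t\notin V_v$, and $x(\delta(V_v))\ge\rho_v$.

Every hyperedge in $\delta(V_v)$ crosses the cut of some tree edge at $v$. Root the tree and charge each tree edge to its lower end. By (1),
$$\sum_{v\in R}h_i(V_v)\le2\sum_{\text{tree edges }uv}\kappa(u,v)\le2\sum_{v\in R}\rho_v .$$
A hyperedge belongs to at most $d$ of the sets $\delta(V_v)$. Therefore
$$\sum_{v\in R}\rho_v\le\sum_{v\in R}x(\delta(V_v))\le\tfrac12\sum_{v\in R}\rho_v+d\,x(E-E_i),$$
which proves (c). □

The algorithm buys a sequence of *pieces*. A piece is a connected subhypergraph of $H$, bought in fresh copies. Let $A$ be the multiset union of the pieces bought so far. For each scale $i$, a piece receives a *label* $b_i\in\{0,1\}^J$. For a binary word $a$ of length $|a|\le J$, let $A_{i,a}$ be the union of the pieces whose $i$th label begins with $a$.

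**Definition 2 (cell, token).** A *cell* of scale $i$ is a pair $(a,C)$, where $C$ is the vertex set of a component of $(V,A_{i,a})$. It is *active* if $C$ splits a demand of $D_i$ of size $2^{|a|}$. For cells of the same scale, write $(a,C)\preceq(a',C')$ if $a$ is a prefix of $a'$ and $C'\subseteq C$.

A *token* is a $\preceq$-maximal active cell. Its *size* is $2^{|a|}$. For each token, fix a demand that makes it active. The end of this demand in $C$ is the token's *home*, and the other end is its *mate*.

If $a$ is a prefix of $a'$, then $A_{i,a'}\subseteq A_{i,a}$. This gives the following property.

> (∗) Two cells of the same scale are comparable whenever one word is a prefix of the other and their vertex sets intersect. In particular, the cells below a given cell form a chain.

Let $\mu_i(v)$ be the number of tokens of scale $i$ with home $v$. By (∗), their words form a prefix-free family. These words have length at most $\log_2k_i(v)$, so $\mu_i(v)\le k_i(v)$. Define
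$$\Psi=\sum_i16^i\sum_v\mu_i(v),\qquad \Psi_0=\sum_i16^i\sum_vk_i(v).$$
By Lemma 3(c),
$$\Psi\le\Psi_0\le2d\sum_ex_e\sum_{i:\,16^{i-1}<c_e}16^i\le 2d\cdot\tfrac{256}{15}L\le35\,dL. \tag{2}$$

Finally, let $G$ be the graph on $V$ that has, for every hyperedge $e$ and all distinct $u,v\in e$, an edge $uv$ of cost $c_e$. The algorithm is given in Table 1.

**Table 1: Algorithm for the SNDPHG with parallel copies**

| Step | Operation |
|---|---|
| 1 | Preprocess the instance, and compute $x$, $L$ and $D_1,\dots,D_I$. |
| 2 | $A\leftarrow\emptyset$. |
| 3 | WHILE $\Psi>L/d$, add to $A$ the labelled piece given by Lemma 4 below. |
| 4 | Apply Fact 1 to $G$ and the residual function $f$ of $A$. |
| 5 | Replace each chosen edge by a fresh copy of its hyperedge. |
| 6 | Output these copies, $A$, and the copies bought in Step 1. |

The program in Step 4 is feasible because the instance is. A set that splits an edge of $G$ also splits the corresponding hyperedge, so the output is feasible.

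The number $I$ of scales is polynomial in the input length, and each scale has at most $4mn$ cells. We will see that each iteration of Step 3 reduces the number of tokens. Hence the running time is polynomial.

## 4 Proof of the Performance Guarantee

The analysis rests on two lemmas, one for Step 3 and one for Step 4.

**Lemma 4.** *If $\Psi>0$, one can find in polynomial time a labelled piece $F$ whose purchase decreases $\Psi$ by some $\Delta>0$, with $c(F)\le100\,L\Delta/\Psi$.*

**Lemma 5.** *The value $\Phi$ of the program in Step 4 satisfies $\Phi\le4L+4\sqrt{\Psi\Psi_0}$.*

We first derive the guarantee from them.

**Theorem 1.** *For the SNDPHG with parallel copies, arbitrary nonnegative costs and arbitrary pairwise requirements, a solution of cost at most $(400\ln d+1100)\,\mathrm{opt}_{LP}$ can be found in deterministic polynomial time.*

**Proof.** Step 1 costs at most $L$. In Step 3, the last iteration has $\Delta/\Psi\le1$, and every other iteration has $\Delta/\Psi\le\ln(\Psi/(\Psi-\Delta))$. By (2) and Lemma 4,
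$$c(A)\le100L\,(1+\ln(35d^2)).$$
After Step 3 we have $\Psi\Psi_0\le35L^2$. Lemma 5 gives $\Phi\le28L$, so Step 5 costs at most $56L$. The total is at most $(200\ln d+513)L$, and $L\le2\,\mathrm{opt}_{LP}$. □

**Proof of Lemma 5.** Let $N_{i,\theta}$ be the maximum number of pairwise disjoint $i$-expensive sets $S$ with $f(S)\ge\theta$, where $\theta\ge1$. We first bound these numbers.

Let $S$ be such a set, with $r(S)=2^j\ge\theta$. By Lemma 3(b), it splits a demand of size $2^j$. Let $u$ be the end of this demand in $S$. The $2^j$ multisets $A_{i,a}$ with $|a|=j$ partition $A$. Since $|\delta_A(S)|\le2^j-\theta$, at least $\theta$ of them contain no hyperedge split by $S$.

For each such word $a$, the cell $(a,C)$ with $u\in C$ has $C\subseteq S$, and is therefore active. A token above this cell has its home in $S$ and has size at least $2^j$. Different words $a$ give different tokens. Hence
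$$\sum_{v\in S:\,k_i(v)\ge\theta}\mu_i(v)\ge\theta,\qquad\text{and so}\qquad \sum_{v\in S:\,k_i(v)\ge\theta}\sqrt{\mu_i(v)/\theta}\ \ge1 .$$
Adding over disjoint sets gives $N_{i,\theta}\le\sum_{v:\,k_i(v)\ge\theta}\sqrt{\mu_i(v)/\theta}$. Using $\sum_{\theta=1}^k\theta^{-1/2}\le2\sqrt k$ and the Cauchy–Schwarz inequality, we get
$$\sum_i16^i\sum_{\theta\ge1}N_{i,\theta}\le2\sum_i16^i\sum_v\sqrt{\mu_i(v)k_i(v)}\le2\sqrt{\Psi\Psi_0}. \tag{3}$$

Now take the dual tree for $G$ and $f$. Every $S\in\mathcal L$ is 1-expensive, and none is $(I+1)$-expensive. Give $S$ the value $f(S)$ and the reach $\lambda(S)=16^i$, where $i$ is the largest index for which $S$ is $i$-expensive. Then $S$ is also $j$-expensive for all $j\le i$. Moreover,
$$f(S)\le r(S)\le h_{i+1}(S)=4\,x(\{e\in\delta(S)\mid c_e\le\lambda(S)\}). \tag{4}$$
Let $U$ be given by Lemma 2. By (3), $\int_Uf(S_p)\,dp\le4\sqrt{\Psi\Psi_0}$.

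For a hyperedge $e$, let $R_e$ be the set of points $p\in\mathcal T(e)-U$ with $\lambda(S_p)\ge c_e$. Any two vertices of $e$ are at distance at most $c_e$, so $\mathcal T(e)$ has diameter at most $c_e$. By the first claim of Lemma 2, no two points of $R_e$ are incomparable. Thus $R_e$ lies on a single path to the root, and $\|R_e\|\le c_e$. By (4),
$$\int_{p\notin U}f(S_p)\,dp\le4\sum_ex_e\|R_e\|\le4L .$$
Adding the two integrals proves the lemma. □

To prove Lemma 4, we need to know how a purchase changes the tokens. Given labels $b_1,\dots,b_I$, call a token of scale $i$ *selected* if its word is a prefix of $b_i$.

**Lemma 6.** *Buying a piece $F$ with these labels does not increase the number of tokens of any scale $i$. Moreover:*

(a) *if $F$ contains the homes of $q$ selected tokens of scale $i$, this number drops by at least $q-1$;*

(b) *if $F$ contains the home and the mate of a selected token of scale $i$, it drops by at least $1$.*

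**Proof.** For an old cell $\tau=(a,C)$, let its *image* $\bar\tau$ be the new cell with word $a$ whose vertex set contains $C$. Taking images preserves $\preceq$.

Every new active cell is the image of an old active cell, namely the one containing the inner end of a demand that makes it active. So for each new token $\sigma$ we can choose an old token $\tau(\sigma)$ with $\sigma\preceq\overline{\tau(\sigma)}$.

Suppose that $\tau(\sigma)$ and $\tau(\sigma')$ have comparable or equal images. Then $\sigma$ and $\sigma'$ lie below a common cell. By (∗) they are comparable, and hence equal. Thus the map $\sigma\mapsto\tau(\sigma)$ is injective. Its range contains at most one member of any family of old tokens with pairwise comparable images.

In case (a), the images of the $q$ tokens all contain the vertices of $F$, and their words are prefixes of $b_i$. They are pairwise comparable by (∗).

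In case (b), let $\tau=(a,C)$ be the token, and let $(a,C')$ be the old cell containing its mate. This cell is active, so some old token $\tau'$ lies above it. We have $\tau'\ne\tau$, because $C\cap C'=\emptyset$. The cells $(a,C)$ and $(a,C')$ have the same image, so $\bar\tau\preceq\bar\tau'$. □

**Proof of Lemma 4.** A uniformly random word $b_i$ selects a token of size $k$ with probability $1/k$. By trying all $2^J$ words, we can therefore choose each $b_i$ so that
$$\text{the total size of the selected tokens of scale } i\ \text{ is at least }\ \sum_v\mu_i(v). \tag{5}$$
In the rest of the proof, "token" means selected token.

Give each token of scale $i$ the weight
$$w_i=5\cdot16^iL/\Psi .$$
Define the *gain* of a piece $F$ as $\gamma(F)=5L\Delta/\Psi$, where $\Delta$ is the decrease of $\Psi$ caused by buying $F$ with these labels. It suffices to find $F$ with $\gamma(F)>0$ and $c(F)\le20\gamma(F)$.

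Suppose that $F$ contains the homes of a set $Q$ of tokens, all of scale at most $i$. Let $w(Q)$ be their total weight. By Lemma 6(a),
$$\gamma(F)\ge w(Q)-\sum_{j\le i}w_j\ge w(Q)-\tfrac{16}{15}w_i. \tag{6}$$

We process the scales in increasing order, starting with the lengths $\ell_1=c$. Suppose that $\ell_i\ge0$ has been defined. For a token $\tau$ of scale $i$, let $B_\tau(\xi)$ be the set of vertices at $\ell_i$-distance at most $\xi$ from its home. The *ball* of $\tau$ is $B_\tau=B_\tau(w_i)$.

The *load* of $\tau$ on a hyperedge $e$ is the measure of the set of $\xi\in[0,w_i]$ for which $B_\tau(\xi)$ splits $e$. It is at most $\min\{w_i,\ell_i(e)\}$, and it is zero unless $e$ meets $B_\tau$. Obtain $\ell_{i+1}$ from $\ell_i$ by subtracting the loads of all tokens of scale $i$.

We then test three conditions, in this order.

* **(A)** For each token $\tau$ of scale $i$, every vertex of $B_\tau$ is at $c$-distance at most $2w_i$ from the home of $\tau$.
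* **(B)** No token of scale $i$ has its mate in its ball.
* **(C)** $\ell_{i+1}\ge0$.

If all three hold, we go on to scale $i+1$.

Some test must fail. Otherwise the total load on each hyperedge $e$ is at most $c_e$, and each set $B_\tau(\xi)$ with $0\le\xi\le w_i$ splits the demand of $\tau$. Lemma 3(a) and (5) then give
$$L\ \ge\ \sum_i\ \sum_{\tau\text{ of scale }i}\int_0^{w_i}x(\delta(B_\tau(\xi)))\,d\xi\ \ge\ \frac14\sum_iw_i\sum_v\mu_i(v)\ =\ \frac54L,$$
which is impossible. Consider the first failure, and let $i$ be its scale.

*Case 1: (A) fails.* Then $i>1$. Let $v\in B_\tau$ violate (A). Let $P$ be a path from the home of $\tau$ to $v$ of $\ell_i$-length at most $w_i$.

Form an auxiliary graph on the hyperedges of $P$. Two of them are adjacent if they intersect, or if both meet the ball of the same token of scale less than $i$. Let $P'$ be a path with the fewest edges in this graph from the first hyperedge of $P$ to the last. Since $P'$ has no chord, each ball of a lower scale meets at most two hyperedges of $P'$.

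Let $Q$ be the set of tokens of lower scales whose balls meet a hyperedge of $P'$. Adding their loads back gives
$$c(P')\le w_i+2w(Q).$$
For each $\sigma\in Q$ and each $e\in P'$ that meets $B_\sigma$, add a cheapest path from the home of $\sigma$ to a vertex of $e\cap B_\sigma$. By (A) at the lower scales, these paths cost at most $4w(Q)$ in total.

Together with $P'$, they form a piece $F$ with $c(F)\le w_i+6w(Q)$. This piece contains $v$, the home of $\tau$, and the homes of $Q$. Since $v$ violates (A), we have $c(F)>2w_i$. Hence $w_i<6w(Q)$ and $c(F)<12w(Q)$. Applying (6) with $i-1$ in place of $i$ gives
$$\gamma(F)\ge w(Q)-\tfrac1{15}w_i>\tfrac35w(Q).$$
Thus $c(F)<20\gamma(F)$.

*Case 2: (B) fails.* By (A), there is a path $F$ of cost at most $2w_i$ from the home of the offending token to its mate. By Lemma 6(b), $\gamma(F)\ge w_i$.

*Case 3: (C) fails.* Let $\ell_{i+1}(e)<0$. Let $Q$ be the set of tokens of scale at most $i$ whose balls meet $e$. Their loads on $e$ add up to more than $c_e$, so $c_e<w(Q)$. A single token of scale $i$ has load at most $\ell_i(e)$. So $Q$ contains at least two tokens of scale $i$, and $w(Q)\ge2w_i$.

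Let $F$ consist of $e$ and a cheapest path to $e$ from each home of $Q$. By (A), $c(F)\le3w(Q)$. By (6), $\gamma(F)\ge\frac7{15}w(Q)$.

In each case $\gamma(F)>0$ and $c(F)\le20\gamma(F)$. The construction needs only polynomially many shortest path computations. All lengths are integer combinations of $w_1$ and the costs, and are bounded by the costs, so they have polynomial encoding length. □

## 5 Unit Costs without Parallel Copies

In this section every hyperedge has cost 1 and may be used only once. Let $x$ be an optimal solution of (LP) with the bounds $x\le1$, and put $L=x(E)=\mathrm{opt}_{LP}$. Let $r_v=r(\{v\})$. The constraints for single vertices give
$$\sum_vr_v\le dL. \tag{7}$$

Here the first stage only has to satisfy the degree constraints. We use randomized rounding with alteration [14].

**Lemma 7.** *In randomized polynomial time one can find $\omega\in[0,1]^E$, with support $A$, such that $\omega(\delta(\{v\}))\ge r_v$ for all $v$ and $x_e\le1/2$ for all $e\notin A$. Moreover,*
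$$\mathbb E\,|A|\le(16\ln d+1)L,\qquad \mathbb E\,\omega(E)\le5L .$$

**Proof.** Let $\alpha=16\ln d>4$. If $x_e\ge1/\alpha$, set $\omega_e=\min\{1,2x_e\}$. For every other $e$, independently set $\omega_e=4/\alpha$ with probability $\alpha x_e$, and $\omega_e=0$ otherwise. So far, the expected size of the support is at most $\alpha L$, and the expected total weight is at most $4L$.

Call $v$ *short* if $\omega(\delta(\{v\}))<r_v$. Let $k$ be $r_v$ minus the number of $e\in\delta(\{v\})$ with $x_e\ge1/2$. If $k\le0$, then $v$ is not short.

Otherwise, the remaining hyperedges of $\delta(\{v\})$ have total $x$-value at least $k$. If those with $x_e\ge1/\alpha$ carry at least $k/2$, then again $v$ is not short. If they do not, the number of sampled hyperedges in $\delta(\{v\})$ has mean at least $\alpha k/2$, and $v$ can be short only if this number is below $\alpha k/4$. By the Chernoff bound, this has probability at most $e^{-\alpha/16}=1/d$.

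For each short vertex $v$, set $\omega_e=1$ on $r_v$ hyperedges of $\delta(\{v\})$. By (7), the expected number of altered hyperedges is at most $L$. □

Let $f$ be the residual function of $A$. Since $x\le1$,
$$f(S)\le x(\delta(S)-A). \tag{8}$$
Let $N_\theta$ be the maximum number of pairwise disjoint sets $S$ with $f(S)\ge\theta$.

**Lemma 8.** $\sum_{\theta\ge1}N_\theta\le L+(1+\ln d)\,\omega(E)$.

**Proof.** Put $r_e=\max_{v\in e}r_v$. Let $f(S)\ge\theta$, and choose $s\in S$ with $r_s\ge r(S)\ge\theta$. The hyperedges containing $s$ have weight at least $r(S)$. Those split by $S$ have weight at most $|\delta_A(S)|\le r(S)-\theta$. Hence the hyperedges $e$ with $s\in e\subseteq S$ have weight at least $\theta$.

All these hyperedges have $r_e\ge\theta$. They also have $r_e<d\theta$, unless $S$ contains a vertex with $r_v\ge d\theta$. Therefore
$$N_\theta\le|\{v\mid r_v\ge d\theta\}|+\frac1\theta\sum_{e:\ \theta\le r_e<d\theta}\omega_e .$$
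Sum over $\theta$. By (7), the first terms add up to at most $L$. The coefficient of $\omega_e$ is $\sum_{r_e/d<\theta\le r_e}1/\theta\le1+\ln d$. □

The second stage must not use a hyperedge twice. For this we use the reductions through element connectivity of [17, 18].

For each $e\notin A$, create a new vertex $v_e$ for every $v\in e$, and let $\hat e=\{v_e\mid v\in e\}$. Let $V'$ consist of $V$ and the new vertices. Let $\hat G$ be the graph on $V'$ with the unit-cost edges $vv_e$. Define
$$\hat f(S)=f(S\cap V)-|\{e\notin A\mid S\text{ splits }\hat e\}|\qquad(S\subseteq V').$$
This is the residual function on $V'$ of $A$ together with the hyperedges $\hat e$, and its maximum is at most $m$. If $S$ splits no edge of $\hat G$, then $\hat f(S)=r(S\cap V)-|\delta(S\cap V)|\le0$. So Fact 1 applies. Let $\hat\Phi$ be the value of its program.

Given an integral solution of this program, let $Z$ be the set of hyperedges $e$ for which some edge $vv_e$ is used. We claim that $A\cup Z$ is feasible. For $S\subseteq V$, let
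$$S'=S\cup\{v_e\mid e\in Z,\ v\in e\cap S\}.$$
No used edge is split by $S'$. Hence $0\ge\hat f(S')=f(S)-|\delta_Z(S)|$, as required. We can thus find a feasible solution of size at most $|A|+2\hat\Phi$.

**Lemma 9.** $\hat\Phi\le2L+12\sum_{\theta\ge1}N_\theta$.

**Proof.** Take the dual tree for $\hat G$ and $\hat f$. Give each $S\in\mathcal L$ the value $g(S)=f(S\cap V)\ge\hat f(S)\ge1$ and the reach 6. Let $U$ be given by Lemma 2. By that lemma and (8),
$$\hat\Phi=\int g(S_p)\,dp-\sum_{e\notin A}\|\mathcal T(\hat e)\|\ \le\ 12\sum_\theta N_\theta+\sum_{e\notin A}\Big(x_e\|\mathcal T(e)-U\|-\|\mathcal T(\hat e)\|\Big).$$
Since $x_e\le1/2$ outside $A$, it suffices to prove that
$$\|\mathcal T(e)-U\|\le2\|\mathcal T(\hat e)\|+2\qquad(e\notin A). \tag{9}$$

Let $K=\mathcal T(\hat e)$. Each $v\in e$ is within distance 1 of $v_e$, so all of $\mathcal T(e)$ is within distance 1 of $K$. Let $R$ be the set of points of $\mathcal T(e)$ outside $U\cup K$. Let $j$ be the number of inclusion-minimal sets in $\{S_p\mid p\in R\}$.

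The set $R$ is covered by $j$ paths to the root. On any path, the part at distance in $(0,1]$ from the subtree $K$ has length at most 2. Hence $\|R\|\le2j$.

Suppose that $j\ge2$. Choose a point of $R$ on the segment of each minimal set. These points are incomparable and lie outside $U$, so their pairwise distances exceed 6. Their nearest locations in $K$ are then at pairwise distances more than 4. A closed walk around $K$ has length $2\|K\|$ and visits all of them. So $2\|K\|\ge4j$.

In all cases $\|R\|\le\max\{2,\|K\|\}$, which proves (9). □

**Theorem 2.** *For the SNDPHG with unit costs, no parallel copies and arbitrary pairwise requirements, a randomized polynomial time algorithm always returns a feasible solution, of expected size at most $(136\ln d+149)\,\mathrm{opt}_{LP}$.*

**Proof.** By Lemmas 7, 8 and 9, $\mathbb E\,\hat\Phi\le(60\ln d+74)L$. Hence $\mathbb E\,(|A|+2\hat\Phi)\le(136\ln d+149)L$. □

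## 6 Remarks

The order $\log d$ is best possible in both theorems. Take an unweighted set cover instance with sets of size at most $d-1$. Add a new vertex $o$ to every set, and require $r_{ov}=1$ for every element $v$. The feasible hyperedge sets are exactly the covers, copies are of no use, and (LP) is equivalent to the set cover relaxation. By Trevisan's result [15], which builds on Feige [5], approximation within $\ln d-O(\ln\ln d)$ is NP-hard for large constant $d$.

For the integrality gap, use the standard example whose elements and sets are indexed by the nonzero vectors of $\mathbb F_2^k$, with incidence when the inner product is 1. Here $d=2^{k-1}+1$ and $\mathrm{opt}_{LP}<2$, while every cover needs at least $k$ sets. So the gap is $\Theta(\log d)$ in both of our settings. We have not optimized the constants.

We do not know whether $O(\log d)$ can be achieved for arbitrary costs without copies, or for general weakly supermodular requirements as in [17]. Lemma 2 holds in those settings too, but our first stages do not carry over. Lemma 4 buys fresh copies along entire paths, and Section 5 relies on inequality (7), which bounds the total requirement by the LP value and uses the unit costs.
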